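# Mean or Dispersion? Minimax Selection Thresholds for Regression Models with I.I.D. Covariates and Persistent Heteroscedastic Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a regression error is a time series multiplied by a log-linear dispersion function, a covariate may act on the mean, on the dispersion, or on both. We ask how large its coefficients must be for these roles to be told apart. We assume polynomially many i.i.d. continuous sub-Gaussian covariates, sparse coefficients of bounded $L_1$-norm, and an unknown bounded intercept. The error is a linear or fractionally integrated process with eight moments and memory parameter $d\ge0$, $d\neq1/2$.

We give a polynomial-time procedure that needs only an upper bound on $d$, and lower bounds of matching order for Gaussian data. The threshold for a regression coefficient is $\sqrt{\log p/n}$ unless the variable also enters the dispersion. If it does, the worst-case threshold is $n^{(d-1)/2}$ for $0<d<1/2$ and $n^{-1/4}$ for $d>1/2$. The worst case is weak but detectable heteroscedasticity. For $d>1/2$, memory helps in selecting dispersion variables: their threshold falls to $n^{-d}\sqrt{\log p}$.

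**Keywords:** Fractional integration, Heteroscedasticity, Long-range dependence, Minimax variable selection, Weak identification

## 1 Introduction

Suppose that we observe

$$
y_t=\beta_0+\beta^\top x_t+\sigma_t\epsilon_t,\qquad \sigma_t=\exp(\alpha^\top x_t),\qquad t=1,\dots,n, \tag{1}
$$

where $x_t\in\mathbb R^p$, $p$ may exceed $n$, and $\{\epsilon_t\}$ is independent of $\{x_t\}$ and has memory parameter $d$. For $d<1/2$ this is Model I of Chiou et al. (2020) with one list of candidates for both functions, as in their Examples 1 and 2. We have halved their $\alpha$ and absorbed their $\alpha_0$ into $\epsilon_t$. The targets are $N_{\rm L}=\{j:\beta_j\ne0\}$ and $N_{\rm D}=\{j:\alpha_j\neq0\}$.

Their method, Twohit, selects $N_{\rm L}$ by greedy least squares and then selects $N_{\rm D}$ from the log squared residuals. Each part has its own beta-min condition, and both conditions tighten as $d$ grows. This leaves open whether the two selection problems are really separate. Once a variable is known to be relevant, can we tell which function it belongs to?

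The difficulty is that a persistent error hides its own level. For $d<1/2$, replacing $\epsilon_t$ by $\epsilon_t+c$ goes unnoticed while $|c|\lesssim n^{d-1/2}$. The replacement adds to $y_t$ the term

$$
c\,e^{\alpha^\top x_t}=c+c\,\alpha^\top x_t+\tfrac c2(\alpha^\top x_t)^2+\cdots. \tag{2}
$$

The constant is absorbed by the intercept. The linear term makes dispersion variables look like regression variables. Only the curvature exposes the shift, and it does so when $|c|\,\|\alpha\|_2^2\gg n^{-1/2}$.

We prove that this obstruction determines the thresholds. Put

$$
\lambda=\sqrt{\frac{\log p}{n}},\quad L=\max\{1,n^{d-1/2}\},\quad \rho=\min\{1,n^{d-1/2}\},\quad \zeta=\min\Big\{\rho,\frac{1}{\sqrt n\,\|\alpha\|_2^2}\Big\}.
$$

Under (A1)–(A4) of Section 3.1, which require i.i.d. continuous covariates and sparse bounded coefficients, both sets are recovered when the nonzero coefficients obey

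$$
|\alpha_j|\gg\lambda/L,\qquad |\beta_j|\gg\lambda+|\alpha_j|\,\zeta. \tag{3}
$$

For Gaussian data, none of the three terms in (3) can be reduced in order. The resulting thresholds are as follows.

| Coefficient | $0<d<1/2$ | $d>1/2$ |
|---|---|---|
| $\beta_j$, $j\notin N_{\rm D}$ | $\lambda$ | $\lambda$ |
| $\beta_j$, $j\in N_{\rm D}$, least favorable $\alpha$ | $n^{(d-1)/2}$ | $n^{-1/4}$ |
| $\alpha_j$ | $\lambda$ | $n^{-d}\sqrt{\log p}$ |

The middle row is invisible when $\alpha$ is held fixed, because $|\alpha_j|\zeta=O(n^{-1/2})$ for every fixed $\alpha$. For $d<1/2$ it arises at $|\alpha_j|\asymp\|\alpha\|_2\asymp n^{-d/2}$, where the heteroscedasticity itself is easy to detect. For comparison, condition (A6) of Chiou et al. (2020) requires $|\beta_j|\gg n^{(2d-1)/4}$, and their theorem on $N_{\rm D}$ keeps the nonzero $\beta_j$ away from zero. They allow dependent and heavier-tailed covariates, which we do not.

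With independent errors, joint mean and variance selection was studied by Daye et al. (2012), Dalalyan et al. (2013), Sharpnack and Kolar (2014), and Zhou and Zou (2023). There $\zeta\le n^{-1/2}$, so the coupling in (3) is negligible. Ing (2020) and Huang et al. (2025) treat dependent and unit-root data but select only mean variables.

Under long memory, Robinson and Hidalgo (1997) obtain root-$n$ slopes in homoscedastic models. Guo and Koul (2008) and Kulik and Raimondo (2009) observed that heteroscedasticity can slow least squares slopes to $n^{d-1/2}$, which is the effect of the linear term in (2). The hidden level also drives the nonparametric rates of Yang (2001). Identification through a fading nonlinear term is a case of weak identification in the sense of Andrews and Cheng (2012). Products of integrated and stationary series appear in Hansen (1992). At $d=1$, the error $\sigma_t\epsilon_t$ has an autoregressive root driven by observed variables, as in Lieberman and Phillips (2017). We know of no earlier derivation of the term $|\alpha_j|\zeta$, or of the selection thresholds for $d>1/2$.

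Section 2 defines the procedure. Section 3.1 gives its guarantees and Section 3.2 the lower bounds. Section 4 concludes, and the proofs are in Appendices A and B.

Throughout, $B$ is the backshift operator, $\sharp$ denotes cardinality, $\iota_j$ is the $j$-th unit vector, and $N=N_{\rm L}\cup N_{\rm D}$. We write $a_n\gg b_n$ if $a_n/b_n\to\infty$, and $a_n\asymp_pb_n$ if both ratios are $O_p(1)$. The coefficients may depend on $n$, and a minimum over the empty set is $\infty$.

## 2 Methodology

We standardize the residuals first and difference them afterwards. Fix an integer $k\ge1$ and a radius $R>0$. Let $\Theta$ be the set of $\theta=(b_0,b,a)$ with $|b_0|,\|b\|_1,\|a\|_1\le R$, and define

$$
e_t(\theta)=(y_t-b_0-b^\top x_t)e^{-a^\top x_t},\qquad Q(\theta)=\frac1n\sum_{t=k+1}^n\{(1-B)^ke_t(\theta)\}^2 .
$$

A wrong $a$ multiplies a series of size $L$ by a factor that varies independently over time. Differencing reduces the true error to size one but does not reduce this disturbance. This is the source of the factor $L$ in (3).

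Differencing discards the information in the sample mean, so we restore it separately. Let $\tilde\beta_0$ be the point of $[-R,R]$ closest to $\bar y$. With $\bar y_{(1)}$ and $\bar y_{(2)}$ the means over $t\le n/2$ and $t>n/2$, put

$$
\hat\rho=\min\{1,\ n^{-1/2}+|\bar y_{(2)}-\bar y_{(1)}|\},\qquad \hat L=1+\Big(n^{-1}\sum_ty_t^2\Big)^{1/2}.
$$

Let $K\geq 1$ be a bound on the model size, $\omega$ a slowly diverging sequence, and $J(\theta)=\{j:(a_j,b_j)\neq0\}$. Adapting the criterion of Ing and Lai (2011), define

$$
{\rm HDIC}(\theta)=nQ(\theta)+\frac{(b_0-\tilde\beta_0)^2}{\hat\rho^2}+G\,\sharp J(\theta),\qquad G=\omega^2\log p. \tag{4}
$$

**Algorithm 1**

1. (Pilot). Solve, in this order, the convex programs
$$
\tilde\beta\in\arg\min_{\|b\|_1\le R}\sum_t(y_t-\tilde\beta_0-b^\top x_t)^2,\qquad
\tilde\alpha\in\arg\min_{\|a\|_1\le R}\sum_t|y_t-\tilde\beta_0-\tilde\beta^\top x_t|\,e^{-a^\top x_t}.
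$$

2. (Descent). For each $b_0\in n^{-1}\mathbb Z\cap[-R,R]$, regard $Q$ as a function of $\phi=(\hat La,b)$. Start from $\phi^0=(\hat L\tilde\alpha,\tilde\beta)$ and take $\lceil\omega\log^2n\rceil$ steps of
$$
\phi^{m+1}=\Pi\,\mathcal T_m\{\phi^m-\omega^{-1/2}\nabla_\phi Q(\phi^m)\}.
$$
Here $\Pi$ is the Euclidean projection onto $\{\phi:\|a\|_1\le R,\|b\|_1\le R\}$. The map $\mathcal T_m$ sets to zero each pair $\phi_j=(\hat La_j,b_j)$ whose Euclidean norm is at most
$$
T_m=\max\{\omega^{1/2}\lambda,\ \hat Ln^{-1/10}(1-\omega^{-1})^m\}.
$$

3. (HDIC). Among the outputs with $\sharp J(\theta)\le K$, let $\hat\theta=(\hat\beta_0,\hat\beta,\hat\alpha)$ minimize (4). If there is none, set $\hat\theta=0$.

4. (Assign). With $\hat\zeta=\min\{\hat\rho,\ n^{-1/2}\|\hat\alpha\|_2^{-2}\}$, output
$$
\hat N_{\rm D}=\{j:\hat L|\hat\alpha_j|>\omega\lambda\},\qquad \hat N_{\rm L}=\{j:|\hat\beta_j|>\omega(\lambda+|\hat\alpha_j|\hat\zeta)\}.
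$$

Step 2 is iterative hard thresholding (Blumensath and Davies, 2009), with decreasing thresholds as in Ndaoud (2020). The intercept is placed on a grid because $Q$ can be almost flat in the direction described by (2). The cost is two convex programs and $O(n\omega\log^2n)$ gradient steps.

## 3 Theoretical Properties

### 3.1 Consistency of Algorithm 1

Fix a constant $M$. We assume the following.

**(A1)** The $x_t$ are i.i.d. and independent of $\{\epsilon_t\}$. They have mean zero and satisfy $E\exp(v^\top x_t)\le\exp(M\|v\|_2^2)$ for all $v$. Also $2\le p\le n^M$.

**(A2)** For all orthonormal $v,v'$, the pair $(v^\top x_t,v'^\top x_t)$ has a density bounded by $M$.

**(A3)** The variables $w_t$ are i.i.d. with mean zero and $0<Ew_t^8<\infty$. With $\psi_0=1$, one of the following holds.

- (a) $d=0$, $\epsilon_t=\sum_{j\ge0}\psi_jw_{t-j}$, and $\sum_j|\psi_j|<\infty$.
- (b) $0<d<1/2$, $\epsilon_t=\sum_{j\ge0}\psi_jw_{t-j}$, and $j^{1-d}\psi_j$ has a finite nonzero limit.
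- (c) $1/2<d<k+1/2$, $\epsilon_t=\sum_{j=0}^{t-1}\psi_jw_{t-j}$, and $\sum_j\psi_jz^j=(1-z)^{-d}$.

**(A4)** $|\beta_0|,\|\beta\|_1,\|\alpha\|_1\le R/2$ and $\sharp N\le K$. Also $\omega\to\infty$ and $K\omega^2\log p\le n^{1/6}$.

We comment on the scope of these assumptions.

(1). Conditions (A1) and (A2) cover Gaussian covariates whose covariance eigenvalues stay away from $0$ and $\infty$, such as those in Example 1 of Chiou et al. (2020). No irrepresentable condition is imposed.

(2). The choice $k=1$ covers every $d<3/2$ other than $1/2$, including a random walk.

(3). The limit in (A3)(b) is used only to show $\hat\rho\asymp_p\rho$. If $\rho$ replaces $\hat\rho$, then $\psi_j=O(j^{d-1})$ is enough.

The first theorem concerns relevance, without regard to role.

**Theorem 1.** *Assume (A1)–(A4) and $\min_{j\in N}(|\beta_j|+L|\alpha_j|)\gg\omega\lambda$. Then $P(J(\hat\theta)=N)\to1$, and*

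$$
\|\hat\alpha-\alpha\|_\infty=O_p(\lambda/L),\qquad \hat\beta_0-\beta_0=O_p(\zeta),\qquad \max_{j}\frac{|\hat\beta_j-\beta_j|}{\lambda+|\alpha_j|\zeta}=O_p(1).
$$

Thus memory never raises the order of the signal needed to find the relevant variables. Assigning them to the two functions requires more.

**Theorem 2.** *Assume (A1)–(A4) and*

$$
\min_{j\in N_{\rm D}}\frac{L|\alpha_j|}{\lambda}\gg\omega,\qquad \min_{j\in N_{\rm L}}\frac{|\beta_j|}{\lambda+|\alpha_j|\zeta}\gg\omega. \tag{5}
$$

*Then $P(\hat N_{\rm L}=N_{\rm L},\ \hat N_{\rm D}=N_{\rm D})\to1$.*

If $\beta_0$ is known and Step 2 is run only at $b_0=\beta_0$, the same proof gives $\|\hat\beta-\beta\|_\infty=O_p(\lambda)$. In view of Theorem 3 below, setting the intercept to zero is not a harmless normalization in this model.

### 3.2 Lower Bounds

By the *Gaussian case* we mean (A1) and (A3) with $x_t\sim\mathcal N(0,I_p)$, $w_t\sim\mathcal N(0,1)$, $\sum_j\psi_jz^j=(1-z)^{-d}$, and $p\to\infty$.

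Given $\underline\alpha,\underline\beta\in(0,R/2]$, consider all parameters that obey the norm and sparsity bounds in (A4) and whose nonzero coefficients satisfy $|\alpha_j|\ge\underline\alpha$ and $|\beta_j|\ge\underline\beta$. Let $\mathcal R_n$ be the minimax probability, over this class, of misidentifying $(N_{\rm L},N_{\rm D})$. Define

$$
\alpha^*=\lambda/L,\qquad \beta^*=\lambda+\min\Big\{\rho^{1/2}n^{-1/4},\ \frac1{\sqrt n\,\underline\alpha}\Big\}.
$$

**Theorem 3.** *In the Gaussian case with $1\le K\le n^{1/7}$, there are constants $C,c_0>0$ such that the following hold.*

*(i) If $\|\alpha\|_1\le R$, the Kullback–Leibler divergence between the laws under $(\beta_0,\beta,\alpha)$ and $(\beta_0+c,\beta+c\alpha,\alpha)$ is at most $Cc^2/\zeta^2$.*

*(ii) If $\underline\alpha\le c_0\alpha^*$ or $\underline\beta\le c_0\beta^*$, then $\liminf\mathcal R_n\ge1/4$.*

*(iii) If $\underline\alpha\gg\alpha^*$ and $\underline\beta\gg\beta^*$, then $\mathcal R_n\to0$. This is achieved by Algorithm 1 when $\omega$ diverges slowly enough.*

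Part (i) shows that the term $|\alpha_j|\zeta$ is unavoidable for every such $\alpha$, even when $\alpha$ and $d$ are known. Parts (ii) and (iii) show that the two beta-min conditions are linked. If $\lambda\ll\underline\beta\ll\rho^{1/2}n^{-1/4}$, the boundary of consistent selection is the hyperbola

$$
\underline\alpha\,\underline\beta\asymp n^{-1/2}.
$$

Some condition like (A2) is necessary. If $x_{t1}=\pm1$, then $e^{Ax_{t1}}=\cosh A+x_{t1}\sinh A$, so (2) has no curvature. For fixed $A\neq0$, the bound (B.1) then shows that changes of order $\rho$ in $\beta_1$ cannot be detected consistently.

The next result shows that a sharper analysis of Twohit would not yield these thresholds.

**Proposition 1.** *In the Gaussian case with $0<d<1/2$, let $\beta_0=0$, $\alpha=A\iota_1$ with $A\ne0$ fixed, and $\beta=\beta_2\iota_2$ with $0<|\beta_2|=o(n^{d-1/2})$. Run the first part of Twohit with any penalty and $o(1/\lambda)$ greedy iterations. The probability that it returns $N_{\rm L}$ tends to zero.*

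The iteration bound includes the one prescribed by Chiou et al. (2020). In this example Theorem 2 needs only $|\beta_2|\gg\omega\lambda$.

## 4 Concluding Remarks

Under our assumptions, the only cost of memory in model (1) is in deciding whether a dispersion variable also affects the mean. That cost peaks at weak heteroscedasticity and never exceeds $n^{-1/4}$. Beyond the stationary range, memory makes dispersion variables easier to find.

The proofs use the serial independence of the covariates in an essential way. Persistent covariates, lagged responses, the boundary $d=1/2$, and exact constants remain open. The results are asymptotic, and we have not studied the finite-sample choice of $\omega$.

## Appendix A Proofs of Theorems 1 and 2

Let $W$ be the symmetric matrix with $v^\top Wv=\sum_{t>k}\{(1-B)^kv_t\}^2$. It has bounded entries and bandwidth $k$, and it satisfies $W_{tt}\ge1$ and $W\mathbf 1=0$. Put

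$$
u=W\epsilon,\qquad Q^*=n^{-1}\epsilon^\top W\epsilon,\qquad V=n^{-1}\sum_t(\epsilon_t-\bar\epsilon)^2,\qquad \Sigma=E(x_tx_t^\top).
$$

**Lemma A.1.** *We have $\tilde\beta_0-\beta_0=O_p(\rho)$, $\hat\rho\asymp_p\rho$, and*

$$
n^{-1}\sum_t\{(\epsilon_t/L)^8+u_t^8\}+Q^*+L^2/V=O_p(1). \tag{A.1}
$$

PROOF. By the Marcinkiewicz–Zygmund inequality, the eighth moment of a linear form in $\{w_t\}$ is at most a constant times the fourth power of its variance. We have ${\rm Var}(\epsilon_t)\le CL^2$. The variance of $(1-B)^k\epsilon_t$ is bounded; in case (c) this holds because its coefficients are $O(j^{d-k-1})$. This bounds every term of (A.1) except the last.

Let $U=\bar\epsilon_{(2)}-\bar\epsilon_{(1)}=\sum_i\pi_iw_i$. Both $U$ and $\bar\epsilon$ have variance $O(n^{2d-1})$. If $d>0$, then $\max_i|\pi_i|\le Cn^{d-1}$, while $|\pi_i|\ge n^{d-1}/C$ for $n/2<i\le3n/4$. Lindeberg's theorem therefore gives $|U|\asymp_pn^{d-1/2}$. In case (c), $V\ge U^2/5$ completes (A.1). In cases (a) and (b), the ergodic theorem gives $V\to{\rm Var}(\epsilon_1)>0$.

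Conditioning on $\{\epsilon_t\}$ yields

$$
\bar y-\beta_0=\bar\epsilon\,E\sigma_1+O_p(L/\sqrt n),\qquad \bar y_{(2)}-\bar y_{(1)}=U\,E\sigma_1+O_p(L/\sqrt n),
$$

where $1\le E\sigma_1\le C$. The remainders are $o_p(n^{d-1/2})$ if $d>0$. If $d=0$ they are $O_p(\rho)$, and $\hat\rho\ge\rho$ by definition. The other two claims follow. □

It now suffices to work on the event that the left side of (A.1) is at most an arbitrary constant $C_0$. For the rest of this appendix, $E$ and ${\rm Var}$ are conditional on $\{\epsilon_t\}$, and constants may depend on $C_0,M,R,k$. All conditional bounds are uniform over this event, so they can be combined with Lemma A.1. By Chebyshev's inequality, $C^{-1}\le\hat L/L\le C$ with probability tending to one.

Define

$$
h_t=e^{-\alpha^\top x_t},\qquad f_t=\{1-(1+\alpha^\top x_t)h_t\}/\|\alpha\|_2^2,
$$

with $f_t=x_{t1}^2/2$ when $\alpha=0$. Since $|1-(1+g)e^{-g}|\le g^2e^{|g|}$, every moment of $h_t$ and $f_t$ is bounded uniformly in $\alpha$.

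**Lemma A.2.** *We have $\Sigma\succeq I/C$. For all $\gamma\in\mathbb R^p$, $\xi\in\mathbb R$ and $\|\delta\|_2\le2R$,*

$$
{\rm Var}(\gamma^\top x_th_t+\xi f_t)\ge\frac{\|\gamma\|_2^2+\xi^2}{C},\qquad
\min\{{\rm Var}(e^{\delta^\top x_t}),\ Ee^{\delta^\top x_t}-1\}\ge\frac{\|\delta\|_2^2}{C}.
$$

PROOF. Each quantity involves at most two orthonormal projections $(g,g')$ of $x_t$. The laws on $\mathbb R^2$ that satisfy the bounds in (A1) and (A2) form a weakly compact set. Continuous functions of at most exponential growth are uniformly integrable over this set.

For $\tau\in[0,2R]$ and a unit vector $(\gamma_1,\gamma_2,\xi)$, consider

$$
(\gamma_1g+\gamma_2g')e^{-\tau g}+\xi\,\frac{1-(1+\tau g)e^{-\tau g}}{\tau^2},\qquad \frac{e^{\tau g}-1}\tau,\qquad \frac{e^{\tau g}-1-\tau g}{\tau^2},
$$

extended continuously to $\tau=0$. The first function has linear part $\gamma_1g+\gamma_2g'$. If that part vanishes, its quadratic part is $\xi g^2/2\neq0$.

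Hence the first two functions are analytic and nonconstant, and so have positive variance under any density. The third has positive mean. These three quantities are jointly continuous in the law and the parameters, so compactness bounds them away from zero. □

Let $\ell_t=1+u_t^2+\sum_{|i|\le k}\epsilon_{t+i}^2/L^2$, omitting indices outside $1,\dots,n$. Then $\sum_t\ell_t^4\le Cn$.

**Lemma A.3.** *Fix $0\le i\le k$. Let $\mathcal G$ contain at most $n^C$ arrays $g_t=g_t(x_t,x_{t+i})$, with $(E|g_t|^q)^{1/q}\le C_q\ell_t$ for every $q\geq 1$.*

*(a) If $i=0$, then $\max_{\mathcal G}|n^{-1}\sum_t(g_t-Eg_t)|=O_p(\{\log(2\sharp\mathcal G)/n\}^{1/2})$.*

*(b) Let $\mu=n^{-0.49}$. With probability tending to one, the centered average of $g_t\exp(\delta^\top x_t+\delta'^\top x_{t+i})$ is at most $\mu$ in absolute value, simultaneously over $\mathcal G$ and $\|\delta\|_1,\|\delta'\|_1\le2R$.*

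PROOF. (a) Symmetrization and the maximal inequality for Rademacher sums bound the expectation by

$$
Cn^{-1}\{\log(2\sharp\mathcal G)\}^{1/2}\Big(E\max_{\mathcal G}\sum_tg_t^2\Big)^{1/2}.
$$

By the Marcinkiewicz–Zygmund inequality,

$$
E\max_{\mathcal G}\sum_tg_t^2\le Cn+C_q(\sharp\mathcal G)^{1/q}\Big(\sum_t\ell_t^4\Big)^{1/2},
$$

which is $O(n)$ for large $q$.

(b) Split the sum according to $t$ modulo $k+1$, so that each part has independent terms, and symmetrize. Let $X^*=\max_{t,j}|x_{tj}|$ and $g^*=\max_{\mathcal G,t}|g_t|/\ell_t$.

The $m$-th term of the exponential series combines at most $(2p)^m$ monomials. Each is bounded by $X^{*m}$, and the absolute coefficients sum to at most $(4R)^m/m!$. Apply the Rademacher maximal inequality for each $m$ and sum over $m$. The expected supremum is then at most

$$
C(\log n/n)^{1/2}\,E(g^*e^{8RX^*}).
$$

Both $g^*$ and $e^{8RX^*}$ are maxima of polynomially many variables with bounded moments of every order. Hence the last expectation is $O(n^\varepsilon)$ for every $\varepsilon>0$, and Markov's inequality applies. □

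We next choose coordinates that isolate the direction (2). For $\theta\in\Theta$, put

$$
c=\beta_0-b_0,\quad \delta=\alpha-a,\quad \gamma=\beta-b-ca,\quad \xi=-c\|\alpha\|_2^2,\quad \vartheta=(L\delta,\gamma,\xi).
$$

The identity $h_t=1-\alpha^\top x_th_t-\|\alpha\|_2^2f_t$ gives, exactly,

$$
e_t=e^{\delta^\top x_t}\{\epsilon_t+c+(\gamma-c\delta)^\top x_th_t+\xi f_t\}. \tag{A.2}
$$

For $|c|\le2R$, use (A.2) to define $Q_c(\vartheta)=n^{-1}e^\top We$ on the convex set $\{\|\delta\|_1\le2R,\ \|\gamma\|_1+|\xi|\le C_R\}$. The constant $C_R$ is chosen so that this set contains the image of $\Theta$. Put $\bar Q_c=EQ_c$, $r=\|\vartheta\|_2$ and $r_1=\|\vartheta\|_1$.

The gradient of $e_t$ at $\vartheta=0$ is

$$
A_t^c=\big(\{\epsilon_t+c(1-h_t)\}x_t/L,\ x_th_t,\ f_t\big).
$$

Define a vector $S_c$ and a symmetric matrix $H_c$ by

$$
S_c=-n^{-1}\sum_tu_tA_t^c,\qquad \vartheta^\top H_c\vartheta=Q^*\delta^\top\Sigma\delta+n^{-1}\sum_tW_{tt}{\rm Var}(\vartheta^\top A_t^c),
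$$

and write $S=S_0$, $H=H_0$. Since $EA_t^c$ does not depend on $t$ and $\sum_tu_t=0$, we have $ES_c=0$.

**Lemma A.4.** *There is $c_1>0$ such that $c_1I\preceq H\preceq CI$ and, with probability tending to one, the following hold for all $c$ and $\vartheta$.*

*(a) $\bar Q_c(\vartheta)\ge Q^*+c_1r^2$ and $|\bar Q_c(\vartheta)-Q^*-\vartheta^\top H_c\vartheta|\le Cr^3$.*

*(b) $|Q_c(\vartheta)-\bar Q_c(\vartheta)+2S_c^\top\vartheta|\le C\mu r_1^2$.*

*(c) $\frac12\nabla Q_c(\vartheta)=H_c\vartheta-S_c+v+v'$, where $\|v\|_2\le Cr^2/L$ and $\|v'\|_\infty\le C\mu r_1$.*

*(d) $\|H_c-H\|_2\le C|c|\|\alpha\|_2$ and $\|S_c-S\|_\infty\le\mu|c|\|\alpha\|_2$.*

PROOF. The $e_t$ are conditionally independent, and $Ee_t-\epsilon_tEe^{\delta^\top x_1}$ does not depend on $t$. Since $W\mathbf 1=0$,

$$
\bar Q_c=Q^*(Ee^{\delta^\top x_1})^2+n^{-1}\sum_tW_{tt}{\rm Var}(e_t). \tag{A.3}
$$

At the origin, $\bar Q_c$ has value $Q^*$, gradient $0$ and Hessian $2H_c$. There $Q_c$ has value $Q^*$ and gradient $-2S_c$.

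The map $\vartheta\mapsto(L\delta,\gamma',\xi)$ with $\gamma'=\gamma-c\delta$ and its inverse have bounded $L_1$ and $L_2$ operator norms. We may therefore prove the following three bounds in these variables.

*Lower bound.* The first term of (A.3) is at least $Q^*$ by Jensen's inequality. Put $Y=e^{\delta^\top x_1}$ and $Z=\gamma'^\top x_1h_1+\xi f_1$. The second term is at least

$$
V\,{\rm Var}(Y)+{\rm Var}\{(\bar\epsilon+c)Y+YZ\}.
$$

By Lemma A.2, the first summand is at least $L^2\|\delta\|_2^2/C$. The variables $Y-1$ and $(Y-1)Z$ have root mean square at most $C\|\delta\|_2$, and $|\bar\epsilon+c|\le CL$. Hence the square root of the second summand is at least $\|(\gamma',\xi)\|_2/C-CL\|\delta\|_2$. Together these give $\bar Q_c\ge Q^*+c_1r^2$, and therefore $H\succeq c_1I$.

*Derivatives of the mean.* For $0\le m\le3$, an $m$-th derivative of $e_t$ along unit vectors has root mean square at most $CL^{1-m}(1+|\epsilon_t|/L)$. By (A.3), the second derivatives of $\bar Q_c$ along unit vectors are at most $C$, and the third derivatives are at most $C/L$.

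*Derivatives of the fluctuation.* Consider $e_t/L$, the first partial derivatives of $e_t$, and $L$ times its second partial derivatives. Each equals $e^{\delta^\top x_t}$ times a linear combination whose absolute coefficients have bounded sum. Every term in the combination is a product of at most three coordinates of $x_t$ and one of $1,h_t,f_t,\epsilon_t/L$. Apply the product rule to $W_{t,t+i}e_te_{t+i}$ and use Lemma A.3(b). All second partial derivatives of $Q_c-\bar Q_c$ are then uniformly at most $C\mu$.

Taylor's theorem now gives (a)–(c). Part (d) follows from the form of $A_t^c-A_t^0$ and Lemma A.3(b), because $(1-h_t)/\|\alpha\|_2$ has bounded moments. It is trivial if $\alpha=0$. □

Let $\Phi(\vartheta)=\vartheta^\top H\vartheta-2S^\top\vartheta$. Let $\mathcal I$ index the pairs $(L\delta_j,\gamma_j)$ with $j\in N$, and let $\vartheta^o$ minimize $\Phi$ over vectors supported on $\mathcal I$. Put $\tilde S=S-H\vartheta^o$.

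Every coordinate of $\vartheta^o$ or $\tilde S$ has the form $v^\top S$, where $v$ is conditionally deterministic and $\|v\|_2\le C$. Lemma A.3(a) gives

$$
\|\vartheta^o\|_\infty+\|\tilde S\|_\infty=O_p(\lambda),\qquad \tilde S_{\mathcal I}=0,\qquad \tilde S_\xi=O_p(n^{-1/2}). \tag{A.4}
$$

Moreover, for every $\Delta$,

$$
\Phi(\vartheta^o+\Delta)-\Phi(\vartheta^o)=\Delta^\top H\Delta-2\tilde S^\top\Delta. \tag{A.5}
$$

**Lemma A.5.** *We have $\|\tilde\beta-\beta\|_2=o_p(L)$ and $\|\tilde\alpha-\alpha\|_2=o_p(1)$.*

PROOF. Put $v=\beta-\tilde\beta$. Since $\|v\|_1\le2R$, Lemma A.3(a) gives

$$
n^{-1}\sum_t(v^\top x_t)^2=v^\top\Sigma v+o_p(1).
$$

If $d>1/2$, this is $O_p(1)=o_p(L^2)$. If $d<1/2$, comparing the least squares objective at $\tilde\beta$ and $\beta$ bounds the left side by

$$
4R\Big\|n^{-1}\sum_tx_t(\beta_0-\tilde\beta_0+\sigma_t\epsilon_t)\Big\|_\infty=O_p(|\bar\epsilon|+\lambda)=o_p(1).
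$$

This proves the first claim. Since $\rho/L\to0$, it also shows that the pilot residuals differ from $\sigma_t\epsilon_t$ by $o_p(L)$ in root mean square.

By the Cauchy–Schwarz inequality and Lemma A.3(b), the second pilot objective divided by $n$ equals

$$
\Big(n^{-1}\sum_t|\epsilon_t|\Big)Ee^{(\alpha-a)^\top x_1}+o_p(L)
$$

uniformly in $a$. Hölder's inequality and (A.1) give $n^{-1}\sum_t|\epsilon_t|\ge L/C$. Comparing with $a=\alpha$ and applying Lemma A.2 proves the second claim. □

**Lemma A.6.** *Under the assumptions of Theorem 1, run Step 2 at the grid point nearest to $\beta_0$. The output satisfies $\|\vartheta-\vartheta^o\|_2=o_p(n^{-1/2})$, and its support is contained in $N$ with probability tending to one.*

PROOF. Here $|c|\le1/n$, and $\xi=O(1/n)$ is fixed. The map $\phi\mapsto\vartheta$ is affine with derivative $-\mathsf P$. The matrix $\mathsf P$ has a zero last row and acts on each pair by

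$$
\begin{pmatrix}L/\hat L&0\\ c/\hat L&1\end{pmatrix}.
$$

Hence the eigenvalues of $\mathsf P^\top H\mathsf P$ lie in $[C^{-1},C]$.

Let $\phi^o$ be the point whose image agrees with $\vartheta^o$ in the first $2p$ coordinates. It is supported on $N$. By (A.4) and (A4), it is feasible with probability tending to one, and $\min_{j\in N}\|\phi_j^o\|_2/(\omega\lambda)\to\infty$ in probability.

Write $\eta=\omega^{-1/2}$, $D_m=\|\phi^m-\phi^o\|_2$ and $F_m=\|\phi^m-\phi^o\|_1$. By Lemma A.5 there is $\varepsilon_n\to0$, with $\varepsilon_n\ge n^{-1/100}$, such that $D_0\le\varepsilon_nL$ with probability tending to one.

By (A.4), $\mathsf P^\top\tilde S$ vanishes on $N$, and

$$
\|\vartheta^o\|_2^2+\sqrt K\mu\|\vartheta^o\|_1=o_p(n^{-1/2}).
$$

Suppose that $D_m\le\varepsilon_nL$. Lemma A.4(c),(d) then give $\phi^m-\eta\nabla_\phi Q(\phi^m)-\phi^o=z+z'$, where $z'$ vanishes on $N$ and, for some $c_2>0$,

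$$
\begin{aligned}
\|z\|_2&\le(1-2c_2\eta)D_m+\eta\{C\sqrt K\mu F_m+o_p(n^{-1/2})\},\\
\|z'\|_\infty&\le\eta\{O_p(\lambda)+C\mu F_m\}.
\end{aligned} \tag{A.6}
$$

The stochastic order terms do not depend on $m$. The rest of the argument is therefore deterministic on one event of probability tending to one.

*The iterates stay close and sparse.* We show by induction that

$$
D_m\le\min\{\varepsilon_nL,\ n^{1/8}T_m\},\qquad F_m\le2n^{1/4}T_m. \tag{A.7}
$$

This holds at $m=0$, because $F_0\le CL$ and $T_0\asymp Ln^{-1/10}$.

Given (A.7), we have $\|z'\|_\infty=o(\eta)T_m$. A pair $j\notin N$ that survives thresholding has norm above $T_m$, so its norm is at most $\{1+o(\eta)\}\|z_j\|_2$. Thresholding moves a pair $j\in N$ by at most $T_m$. The distance $\check D_{m+1}$ from $\phi^o$ after thresholding thus satisfies

$$
\check D_{m+1}\le(1-c_2\eta)D_m+2\sqrt K\,T_m .
$$

Now $\sqrt K/\eta\le n^{1/12}$, $T_{m+1}\ge(1-\eta^2)T_m$, and $n^{1/12}T_0=o(\varepsilon_nL)$. It follows that $\check D_{m+1}\le\min\{\varepsilon_nL,\ n^{1/8}T_{m+1}\}$.

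At most $\check D_{m+1}^2/T_m^2\le n^{1/4}$ pairs outside $N$ survive. The projection $\Pi$ neither increases the distance to $\phi^o$ nor creates nonzero coordinates. Hence

$$
D_{m+1}\le\check D_{m+1},\qquad F_{m+1}\le2n^{1/8}D_{m+1}, \tag{A.8}
$$

which completes the induction.

*The iterates converge.* After $O(\omega\log n)$ steps,

$$
T_m=\omega^{1/2}\lambda=o(\eta)\min_{j\in N}\|\phi_j^o\|_2 .
$$

If a pair $j\in N$ is now set to zero, then $\|\phi_j^o\|_2\le T_m+\|z_j\|_2$. Its error is therefore also at most $\{1+o(\eta)\}\|z_j\|_2$. By (A.8), $\sqrt K\mu F_m=o(1)D_m$. Thus (A.6) yields

$$
D_{m+1}\le\check D_{m+1}\le(1-c_2\eta)D_m+\eta\,o_p(n^{-1/2}).
$$

At least $\frac12\omega\log^2n$ steps remain, so the last $\check D_m$ is $o_p(n^{-1/2})$. This is below the threshold, so no pair outside $N$ survives. □

**Proof of Theorem 1.** If $\sharp J(\theta)\le K$, then $r_1\le\sqrt{4K+1}\,r$. Also

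$$
|c|\|\alpha\|_2\le(2R|\xi|)^{1/2}\le Cr^{1/2}.
$$

Lemma A.4(b),(d) therefore give

$$
|Q(\theta)-\bar Q_c(\vartheta)+2S^\top\vartheta|\le C\mu(Kr^2+\sqrt K\,r^{3/2}).
$$

We have $\|S\|_\infty=O_p(\lambda)$, $\mu K\to0$ and $\mu^4K^2=o(1/n)$. By Lemma A.4(a) and Young's inequality, uniformly over such $\theta$,

$$
Q(\theta)-Q^*\ge c_1r^2/2-O_p(K\lambda^2). \tag{A.9}
$$

If also $r=O(n^{-5/12})$, then $r^{5/2}+\mu Kr^2+\mu\sqrt Kr^{3/2}=o(1/n)$. Lemma A.4 then gives, uniformly,

$$
Q(\theta)=Q^*+\Phi(\vartheta)+o(1/n). \tag{A.10}
$$

Apply (A.10), (A.4), (A.5) and Lemma A.1 to the output in Lemma A.6. That output competes in Step 3, so

$$
{\rm HDIC}(\hat\theta)\le nQ^*+n\Phi(\vartheta^o)+G\,\sharp N+O_p(1). \tag{A.11}
$$

Let $\hat\vartheta$ be the image of $\hat\theta$. Since $\Phi(\vartheta^o)\le0$, (A.9) and (A.11) imply

$$
\|\hat\vartheta\|_2^2=O_p(KG/n)=O_p(n^{-5/6}). \tag{A.12}
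$$

Thus (A.10) applies to $\hat\theta$ as well.

Put $\Delta=\hat\vartheta-\vartheta^o$, $m_+=\sharp\{J(\hat\theta)\setminus N\}$ and $m_-=\sharp\{N\setminus J(\hat\theta)\}$. By (A.4),

$$
2|\tilde S^\top\Delta|\le\frac{c_1}{2}\|\Delta\|_2^2+O_p(\lambda^2)\,m_++O_p(1/n).
$$

Combining this with (A.5), (A.10) and (A.11) gives

$$
\frac{c_1}2n\|\Delta\|_2^2+\frac{(\hat\beta_0-\tilde\beta_0)^2}{\hat\rho^2}+\{G-O_p(\log p)\}m_+\le Gm_-+O_p(1).
$$

A missed variable has $\hat\vartheta_j=(L\alpha_j,\beta_j)$. By (A.4) and the signal condition, $c_1n\|\Delta\|_2^2/4\ge2Gm_-$ with probability tending to one. Since $G/\log p\to\infty$, we obtain $m_+=m_-=0$ with probability tending to one, and

$$
\|\Delta\|_2=O_p(n^{-1/2}),\qquad \hat\beta_0-\tilde\beta_0=O_p(\rho).
$$

Write $c=\beta_0-\hat\beta_0$. The last coordinate of $\Delta$ is $-c\|\alpha\|_2^2$, and Lemma A.1 gives $c=O_p(\rho)$. Hence $c=O_p(\zeta)$. Finally, $\|\hat\vartheta\|_\infty=O_p(\lambda)$ by (A.4). The remaining bounds follow from $\alpha-\hat\alpha=\delta$ and $\beta-\hat\beta=\gamma-c\delta+c\alpha$. □

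**Proof of Theorem 2.** Condition (5) implies the signal condition of Theorem 1. By (A.12), $\sqrt n\|\hat\alpha-\alpha\|_2^2=o_p(1)$. Since $1/\zeta=\max\{1/\rho,\sqrt n\|\alpha\|_2^2\}\ge1$ and $\hat\rho\asymp_p\rho$, it follows that $\hat\zeta\asymp_p\zeta$.

Together with $\|\hat\alpha-\alpha\|_\infty=O_p(\lambda)$, this gives

$$
\lambda+|\hat\alpha_j|\hat\zeta\asymp_p\lambda+|\alpha_j|\zeta
$$

uniformly in $j$. Also $\hat L\asymp_pL$. Each cutoff in Step 4 therefore exceeds the corresponding error in Theorem 1 by a diverging factor. By (5), every nonzero coefficient exceeds its cutoff by a diverging factor. □

## Appendix B Proofs of Theorem 3 and Proposition 1

**Lemma B.1.** *In the Gaussian case, $\Gamma={\rm Cov}(\epsilon_1,\dots,\epsilon_n)$ satisfies*

$$
\|\Gamma^{-1}\|_2\le4^d,\qquad \max_t\Gamma_{tt}\le CL^2,\qquad \mathbf 1^\top\Gamma^{-1}\mathbf 1\le C\rho^{-2}. \tag{B.1}
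$$

PROOF. Let $\Psi$ be the lower triangular Toeplitz matrix of $(1-z)^{-d}$. Innovations before time $1$, if present, contribute an independent term. Hence $\Gamma\succeq\Psi\Psi^\top$.

The symbol of $\Psi^{-1}$ is $(1-z)^d$, whose modulus is at most $2^d$ on the unit circle. This gives the first bound. The second follows from $\psi_j=O(j^{d-1})$. The entries of $\Psi^{-1}\mathbf 1$ are the coefficients of $(1-z)^{d-1}$, which are $O(j^{-d})$. Summing their squares gives the third. □

**Proof of Theorem 3.** (i) Given the covariates, the two laws are Gaussian with the same covariance. After division by $\sigma_t$, their means differ by

$$
c(1+\alpha^\top x_t)h_t=c-c\|\alpha\|_2^2f_t .
$$

By (B.1), the divergence is at most

$$
c^2\,\mathbf 1^\top\Gamma^{-1}\mathbf 1+4^dc^2\|\alpha\|_2^4\,nEf_1^2\le Cc^2/\zeta^2 .
$$

(ii) Let $P_0$ be the law with all coefficients zero. The law under $(0,\underline\beta\iota_j,0)$ has divergence $\underline\beta^2{\rm tr}(\Gamma^{-1})/2\le Cn\underline\beta^2$ from $P_0$.

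For $(0,0,\underline\alpha\iota_j)$, put $\Lambda={\rm diag}(e^{\underline\alpha x_{tj}})$. Since $E\log\det\Lambda=0$, twice the divergence from $P_0$ equals

$$
E\,{\rm tr}(\Gamma^{-1}\Lambda\Gamma\Lambda)-n=n(e^{\underline\alpha^2}-1)+(e^{2\underline\alpha^2}-e^{\underline\alpha^2})\sum_t(\Gamma^{-1})_{tt}\Gamma_{tt}\le CnL^2\underline\alpha^2 .
$$

Suppose that $\underline\alpha\le c_0\alpha^*$ or $\underline\beta\le2c_0\lambda$. Fano's inequality over $j=1,\dots,p$ gives $\mathcal R_n\ge1-Cc_0^2-\log2/\log p$.

In the remaining case,

$$
2c_0\lambda<\underline\beta\le\frac{2c_0}{\sqrt n\,A},\qquad A=\max\{\underline\alpha,\ (\rho\sqrt n)^{-1/2}\}.
$$

For large $n$ this forces $d>0$, and hence $A\le R/2$. At $\alpha=A\iota_1$ we have $\zeta=n^{-1/2}A^{-2}\le1$. Put $c=\underline\beta/A\le2c_0\zeta$.

For small $c_0$, both $(0,0,A\iota_1)$ and $(c,\underline\beta\iota_1,A\iota_1)$ belong to the class, and their sets $N_{\rm L}$ differ. By (i) and Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\mathcal R_n\ge1/4$.

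(iii) If $\alpha\neq0$, then $\|\alpha\|_2\ge\underline\alpha$, and

$$
|\alpha_j|\zeta\le\min\Big\{\rho\|\alpha\|_2,\ \frac1{\sqrt n\|\alpha\|_2}\Big\}\le\min\Big\{\rho^{1/2}n^{-1/4},\ \frac1{\sqrt n\,\underline\alpha}\Big\}.
$$

When $\omega$ diverges slowly enough, (A4) and (5) therefore hold along every sequence of parameters in the class. Theorem 2 applies to each such sequence, which gives uniform consistency. □

**Proof of Proposition 1.** By Lemma A.3(a), the sample covariance matrix of $x_t$ is $I+O_p(\lambda)$ entrywise. In the maximum norm, the vector of sample covariances with $y_t$ is

$$
\beta+\Xi\iota_1+O_p(\lambda)=\Xi\iota_1+o_p(\rho),\qquad \Xi=\bar\epsilon Ae^{A^2/2}.
$$

The variable $\bar\epsilon$ is Gaussian. Its variance is $O(\rho^2)$ and is at least $(\mathbf 1^\top\Gamma^{-1}\mathbf 1)^{-1}$, so $|\Xi|\asymp_p\rho$ by (B.1). The greedy search therefore picks variable $1$ first with probability tending to one.

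On every set of $o(1/\lambda)$ variables, the inverse sample covariance matrix is $I+o_p(1)$ in the maximum row-sum norm. In the selected model, deleting variable $1$ thus raises the residual sum of squares by $n\Xi^2\{1+o_p(1)\}$. Deleting any other variable raises it by $o_p(n\rho^2)$.

The trimming step compares these increases with one common level, so it keeps variable $1$ whenever it keeps variable $2$. If the selected model has a single variable, the output is $\{1\}$. In neither case is the output $N_{\rm L}=\{2\}$. □
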